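\documentclass[11pt,fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\AAA}{\ensuremath{\mathcal{A}}}
\newcommand{\CC}{\ensuremath{\mathcal{C}}}
\newcommand{\EE}{\ensuremath{\mathcal{E}}}
\newcommand{\MP}{\ensuremath{\mathsf{MP}}}
\newcommand{\DWO}{\ensuremath{2\text{-}\mathsf{WO}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{$\MP(\CC,\DWO)$ is Quasi-Polynomial-Time Solvable or NP-Hard\\
for Every Hereditary Input Class $\CC$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The median procedure returns a relation of a prescribed type that disagrees with a profile of binary relations on as few ordered pairs as possible.
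Chen's minimum-cut reduction finds a median dichotomous weak order~(\DWO) in polynomial time when the input relations are complete.
We allow incomparable pairs.
For each fixed~$t$, the problem is polynomial-time solvable if every incomplete input relation has more ties than incomparable pairs among any $t$ alternatives.
It is quasi-polynomial-time solvable if the profile as a whole has at least as many ties as incomparable pairs among any $t$ alternatives.
This leads to an explicit criterion that classifies every hereditary class of input relations as quasi-polynomial-time solvable or NP-hard.
For hereditary classes of transitive relations, the same criterion separates polynomial time from NP-hardness.
\end{abstract}

\section{Introduction}

Let $R_1,\dots,R_n$ be reflexive binary relations, one per voter, on a set~$\AAA$ of $m\ge2$ alternatives.
The median procedure~(\MP)~\cite{BM} selects, from a given output class, a relation~$O$ that minimizes $\sum_i|R_i\triangle O|$.
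Our outputs are the \emph{dichotomous weak orders}
\begin{align*}
  O_A=(\AAA\times\AAA)\setminus\big((\AAA\setminus A)\times A\big),\qquad A\subseteq\AAA,
\end{align*}
which place $A$ above its complement.
We write $\MP(\CC,\DWO)$ for the problem of finding an optimal~$O_A$ when all~$R_i$ are promised to lie in the class~$\CC$.
Two distinct alternatives $a,b$ are \emph{tied} in~$R$ if $R$ contains both $(a,b)$ and $(b,a)$, and \emph{incomparable} if it contains neither.
A relation without incomparable pairs is \emph{complete}.
For example, a voter who ties $a$ with $b$ and compares neither to~$c$ has two disagreements with $O_{\{a,b\}}$ and four with~$O_{\{a,b,c\}}$.
Ties pull alternatives together, and incomparabilities push them apart.

We ask for which input classes the problem is tractable. The following is known.
\begin{itemize}
\item Medians are NP-hard to compute for many output classes, including linear orders and weak orders~\cite{BTT,Wak,Hud}.
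Zwicker~\cite{Zwi} showed that a different generalization of Kemeny's rule, which depends only on majority margins, is easy for dichotomous outputs.
\item Chen~\cite{Chen} reduced the median problem with output class \DWO\ to a minimum cut. This is the result that we extend.
It is stated for reflexive relations, but the objective minimized there has no term for incomparable pairs.
For the distance $|R\triangle O|$, it therefore covers complete relations.
\item With incomparable pairs, the cut problem acquires negative weights.
McCormick, Rao, and Rinaldi~\cite{MRR} showed that, if only the signs are prescribed, its complexity is governed by the matching number of the negative edges.
Mizutani~\cite{Miz} minimizes in polynomial time, for fixed~$k$, integer-valued set functions that satisfy the submodular inequality for all $X,Y$ with $|X\triangle Y|\ge k$.
\end{itemize}

We give two exact algorithms for incomplete relations. Fix $t\ge 2$.
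The first runs in polynomial time if each voter's relation either is complete or has more ties than incomparable pairs within every set of $t$ alternatives (Theorem~\ref{thm:poly}).
The second runs in time $n\cdot m^{O(\log^2m)}$ and needs only that, summed over the voters, every set of $t$ alternatives contains at least as many ties as incomparable pairs (Theorem~\ref{thm:quasi}).

For instance, fix $j$ and $d$. Let each voter submit either an arbitrary complete relation or a ballot with at most $j$ grades that leaves at most $d$ alternatives ungraded, and hence incomparable to all others.
Among $t\ge d$ alternatives, such a ballot has at least $(t-d)^2/(2j)-t/2$ ties and at most $dt$ incomparable pairs, so Theorem~\ref{thm:poly} applies.
This goes beyond the cases listed above even for $j=3$ and $d=1$.
Indeed, let $m$ voters agree on three grades of equal size, each voter omitting a different alternative.
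Then all $m^2/3$ pairs with different grades have negative weight, and any two grades violate the submodular inequality.

We then determine how far such extensions can go.
A class~$\CC$ is \emph{hereditary} if it is closed under renaming and deleting alternatives.
For distinct $a,b$, let $w_R(a,b)$ be $1$ if they are tied in~$R$, $-1$ if they are incomparable, and $0$ otherwise.
We call a hereditary class
\begin{itemize}
\item \emph{tie-dominated} if, for some $t\ge2$, every member with $t$ alternatives has at least as many ties as incomparable pairs;
\item \emph{additive} if every sufficiently large member~$R$ satisfies, for all distinct $a,a',b,b'$,
\begin{align}\label{eq:four}
  w_R(a,b)+w_R(a',b')-w_R(a,b')-w_R(a',b)=0;
\end{align}
\item \emph{claw-bounded} if there is an~$s$ such that, in every incomplete member, any $s$ alternatives that are tied with a common alternative contain a tie.
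\end{itemize}
Theorem~\ref{thm:class} shows that $\MP(\CC,\DWO)$ is quasi-polynomial-time solvable if the hereditary class $\CC$ is tie-dominated or additive, and NP-hard otherwise.
This identifies exactly the NP-hard hereditary classes, unless all of NP can be solved in quasi-polynomial time.
For claw-bounded classes, the tractable side is polynomial.
They include all hereditary classes whose incomplete members are transitive.
Chen's theorem is the case of classes that are tie-dominated with $t=2$.
We do not know whether polynomial time suffices for all tie-dominated classes that are not claw-bounded.

All proofs use the following form of the objective.
Write $[bRa]$ for the indicator of $(b,a)\in R$, and $\one_A$ for the indicator vector of~$A$.
Then $|R\triangle O_A|=|R\triangle O_\emptyset|+f_R(\one_A)$, where
\begin{align*}
  f_R(x)=\sum_{(a,b):\,a\ne b}\big(2[bRa]-1\big)\,x_a(1-x_b).
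\end{align*}
The coefficient of $x_ax_b$ in $f_R$ is $-2w_R(a,b)$.
For a vector~$c$, let $c(A)$ be the sum of its entries on~$A$.
For a symmetric function~$w$ on pairs, let $w(A)$ be its sum over the unordered pairs in~$A$, and set $w(a,a)=0$.
Then $\sum_if_{R_i}(\one_A)=-2F(A)$, so the task is to maximize
\begin{align}\label{eq:F}
  F(A)=c(A)+w(A),\qquad w=\sum_iw_{R_i},\qquad c(a)=\frac12\sum_i\sum_{b\ne a}\big(1-2[bR_ia]\big).
\end{align}
Fixing some alternatives inside or outside~$A$ changes~$c$ and restricts~$w$ to the remaining alternatives.
Our algorithms assume nothing about~$c$.
By trying all ways of fixing one alternative on each side, they also solve the variant in which both classes of~$O_A$ must be nonempty.
The hardness proof covers this variant too.

\section{Construction for Polynomial Time}

Suppose that every incomplete $R_i$ has $w_{R_i}(S)\ge1$ for all $t$-sets~$S$.
If there is no incomplete relation, then $w\ge0$ and one minimum cut suffices~\cite{Chen}.
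Otherwise, divide~$F$ by the number of incomplete relations and write $w=P+W$, where $P$ comes from the complete relations and $W$ from the others.
Then $P\ge0$ and $|W(a,b)|\le1$.
Averaging over the $t$-subsets of~$S$ gives
\begin{align}\label{eq:dense}
  W(S)\ge \binom{|S|}{2}\Big/\binom t2\ge |S|^2/t^2\qquad\text{whenever }|S|\ge t.
\end{align}

We replace $W$ by a linear function and use minimum cuts to fix half of the alternatives.
Linearizing the non-submodular terms is a known heuristic~\cite{GBVBD}.
Estimating a gradient and then fixing the clear-cut variables is an idea from approximation schemes for dense problems~\cite{FK,KS}.
Here, \eqref{eq:dense} will make the fixing exact.
The estimates come from the following variant of the low-rank approximation of Frieze and Kannan~\cite{FK}.

\begin{lemma}\label{lem:list}
Fix a rational $\rho\in(0,1)$. Given a rational $k\times k$ matrix $W$ with entries in $[-1,1]$, one can compute in polynomial time a list of $O_\rho(1)$ vectors such that for every $x\in\{0,1\}^k$, some listed vector $\ell$ satisfies $\|\ell-Wx\|_1\le2\rho k^2$.
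\end{lemma}

\begin{proof}
Start with $T=W$, so that $\|T\|_F^2\le k^2$.
The sum of $\|T^\top v\|_2^2$ over the columns $v$ of $T$ is $\|T^\top T\|_F^2$.
As long as this exceeds $\rho^4k^4$, some nonzero column has $\|T^\top v\|_2^2\ge\rho^4k^2\|v\|_2^2$.
Project all columns of $T$ onto $v^\perp$, which lowers $\|T\|_F^2$ by at least $\rho^4k^2$.
The process stops after choosing $d\le\rho^{-4}$ pairwise orthogonal vectors $v_1,\dots,v_d$, and then $T$ has operator norm at most $\rho k$.

Rescale so that $\|v_i\|_1=k^2$.
For $x\in\{0,1\}^k$ we have an orthogonal decomposition $Wx=Tx+\sum_i\alpha_iv_i$.
Here $\|Tx\|_1\le\sqrt k\,\|Tx\|_2\le\rho k^2$.
Also $\|\alpha_iv_i\|_1\le\sqrt k\,\|Wx\|_2\le k^2$, so $|\alpha_i|\le1$.
It suffices to list all combinations of the $v_i$ whose coefficients are multiples of $\rho^5$ in $[-1,1]$.
\end{proof}

For a vector $\ell$, let $A_\ell$ be a maximizer of $c(A)+P(A)+\ell(A)$.
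It is found by one minimum cut, since $2P(A)$ is a linear function minus the $P$-weight of the cut $(A,\AAA\setminus A)$.
Put $\gamma=1/(20t^2)$ and $\rho=\gamma^2/(2t^2)$.
An instance with $k<t/\gamma$ alternatives is solved by enumeration.
On an instance with $k\ge t/\gamma$ alternatives, we do the following for each vector~$\ell$ from Lemma~\ref{lem:list}.
\begin{itemize}
\item Compute $\ell'=W\one_{A_\ell}$, and let $\ell^\pm=\ell'\pm3\gamma k\one$.
\item Compute $A^+=A_{\ell^+}$ and $A^-=A_{\ell^-}$.
\item If $A^-\subseteq A^+$ and $|A^+\setminus A^-|\le k/2$, fix $A^-$ inside the solution and the complement of $A^+$ outside, and recurse on $A^+\setminus A^-$.
\end{itemize}
We return the best set found.

\begin{theorem}\label{thm:poly}
Fix $t\ge2$. Suppose that each input relation is complete or has more ties than incomparable pairs within every set of $t$ alternatives.
Then a \DWO\ with the fewest disagreements can be computed deterministically in time $n\cdot m^{O_t(1)}$.
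\end{theorem}

\begin{proof}
The assumptions on $P$ and $W$ pass to subinstances.
The recursion has $O_t(1)$ branches per call and depth at most $\log_2m$, which gives the running time.
It remains to show that, for a maximizer $A^*$ of~$F$, some branch has $A^-\subseteq A^*\subseteq A^+$ and $|A^+\setminus A^-|\le k/2$.

Let $\ell^*=W\one_{A^*}$. We claim that for every vector~$\ell$, the sets $X=A_\ell\setminus A^*$ and $Y=A^*\setminus A_\ell$ satisfy
\begin{align}\label{eq:compare}
  W(X)\le(\ell-\ell^*)(X)\qquad\text{and}\qquad W(Y)\le(\ell^*-\ell)(Y).
\end{align}
The function $G(A)=c(A)+P(A)$ is supermodular. Together with the optimality of $A_\ell$, this gives
\begin{align*}
  G(A^*\cup X)-G(A^*)&\ge G(A_\ell)-G(A_\ell\setminus X)\ge-\ell(X),\\
  G(A^*)-G(A^*\setminus Y)&\le G(A_\ell\cup Y)-G(A_\ell)\le-\ell(Y).
\end{align*}
Hence
\begin{align*}
  0&\ge F(A^*\cup X)-F(A^*)\ge-\ell(X)+\ell^*(X)+W(X),\\
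  0&\le F(A^*)-F(A^*\setminus Y)\le-\ell(Y)+\ell^*(Y)-W(Y),
\end{align*}
which proves~\eqref{eq:compare}.

Take a listed $\ell$ with $\|\ell-\ell^*\|_1\le2\rho k^2=(\gamma k/t)^2$.
By \eqref{eq:dense}, \eqref{eq:compare}, and $t\le\gamma k$, both $X$ and $Y$ have at most $\gamma k$ elements.
Thus $\|\ell'-\ell^*\|_\infty\le2\gamma k$, and all entries of $\ell^+-\ell^*$ and of $\ell^*-\ell^-$ lie in $[\gamma k,5\gamma k]$.
Now apply \eqref{eq:compare} to $\ell^+$ and $\ell^-$.
\begin{itemize}
\item If $S$ is $A^*\setminus A^+$ or $A^-\setminus A^*$, then $W(S)\le-\gamma k|S|\le-t|S|$.
This contradicts \eqref{eq:dense} if $|S|\ge t$, and it contradicts $|W(a,b)|\le1$ if $0<|S|<t$. So $S=\emptyset$.
\item If $S$ is $A^+\setminus A^*$ or $A^*\setminus A^-$, then $W(S)\le5\gamma k|S|$.
By \eqref{eq:dense}, $|S|\le\max\{t,5\gamma t^2k\}=k/4$.
\end{itemize}
So this branch has the required properties.
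\end{proof}

\section{Construction for Quasi-Polynomial Time}

In this section we assume only that
\begin{align}\label{eq:nonneg}
  w(S)\ge0\qquad\text{for all }S\subseteq\AAA\text{ with }|S|=t.
\end{align}
Large sets may now have weight zero, and the weights may have very different magnitudes, so there is no analogue of~\eqref{eq:dense}.
We use a linear relaxation instead.
We show that a fractional solution with weak correlations can be rounded without any loss, and that strong correlations lead to a subproblem of smaller entropy.
Trading correlation against entropy is the idea behind correlation rounding in approximation algorithms~\cite{BRS,RT}.
We combine it with the lifted inequalities of Lov\'asz and Schrijver~\cite{LS} and the round-or-cut method~\cite{CFLP}.
Nested runs of the ellipsoid method also appear in~\cite{GS}.

Put $r=t+2$, $\delta=1/(80r^8)$, and $M_0=192/\delta^2$.
A \emph{fractional solution} $(y,z)$ has a coordinate $y_a\in[0,1]$ for each alternative and a coordinate $z_{ab}=z_{ba}$ for each pair, subject to
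\begin{align}\label{eq:local}
  \max\{0,y_a+y_b-1\}\le z_{ab}\le\min\{y_a,y_b\},\qquad z_{aa}=y_a.
\end{align}
A set $A$ corresponds to $y=\one_A$ and $z_{ab}=y_ay_b$. Define
\begin{align*}
  &F(y,z)=\sum_ac(a)y_a+\sum_{\{a,b\}}w(a,b)z_{ab},\qquad C(a,b)=z_{ab}-y_ay_b,\\
  &p_a=\min\{y_a,1-y_a\},\qquad M=\sum_ap_a.
\end{align*}

\begin{lemma}\label{lem:round}
Assume~\eqref{eq:nonneg}. Let $(y,z)$ be a fractional solution with $M>0$ and
\begin{align}\label{eq:weak}
  \sum_{b\in\AAA}|C(a,b)|\le\delta Mp_a\qquad\text{for all }a\in\AAA.
\end{align}
Then $F(\{a:y_a>\theta\})\ge F(y,z)$ for some $\theta\in(0,1)$.
\end{lemma}

\begin{proof}
Let $w^+$ and $w^-$ be the positive and negative parts of $w$, so that $w=w^+-w^-$, and let $\varepsilon=1/r^2$.
We first show that
\begin{align}\label{eq:slack}
  w^-(X)\le(1-\varepsilon)\,w^+(X)\qquad\text{whenever }|X|=r.
\end{align}
By averaging, all sets with at least $t$ elements have nonnegative weight.
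For distinct $a,b\in X$, we have $w(a,b)=w(X)-w(X-a)-w(X-b)+w(X-a-b)$, and so $w^-(a,b)\le w(X-a)+w(X-b)$.
Summing over the pairs gives $w^-(X)\le(r-1)(r-2)w(X)\le(r^2-1)(w^+(X)-w^-(X))$, which is~\eqref{eq:slack}.

For symmetric matrices, let $\ip{\cdot}{\cdot}$ be the inner product over unordered pairs of distinct alternatives.
Let $K(a,b)=\min\{y_a,y_b\}-y_ay_b\ge0$.
For uniformly random~$\theta$, the expected value of $F(\{a:y_a>\theta\})-F(y,z)$ is $\ip{w}{K-C}$.
We show that this is nonnegative.

\smallskip\noindent\emph{Step 1: Bad pairs.}
Call $(a,b)$ \emph{bad} if $a=b$, or if $w(a,b)>0$ and $C(a,b)>\frac\varepsilon2K(a,b)$.
Put $D=2r^2\delta M$. Since $K(a,a)=C(a,a)$, condition \eqref{eq:weak} gives
\begin{align}\label{eq:bad}
  \sum_{b:\,(a,b)\text{ bad}}K(a,b)\le Dp_a\qquad\text{for all }a.
\end{align}
Let $g$ be zero on the bad pairs and equal to $w^+$ elsewhere.
We have $K-C\ge0$ entrywise by~\eqref{eq:local}, so
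\begin{align}\label{eq:pos}
  \ip{w^+}{K-C}\ge(1-\varepsilon/2)\ip gK.
\end{align}

\smallskip\noindent\emph{Step 2: Decomposing $K$.}
Split $\AAA$ into two \emph{sides}, according to whether $y_a\le1/2$.
If $a,b$ are on different sides, then $K(a,b)=p_ap_b$.
If they are on the same side and $p_a\le p_b$, then
\begin{align*}
  K(a,b)=p_a(1-p_b)=p_ap_b+p_a(1-2p_b).
\end{align*}
The last term is twice the area of the set of $(\alpha,\alpha')\in(0,1/2)^2$ for which $p_a$ and $p_b$ both lie in the interval $(\alpha,\alpha')$.
Hence $K$, including its diagonal, is a finite sum
\begin{align*}
  K=\sum_u\lambda_uuu^\top\quad\text{with}\quad\lambda_u>0\quad\text{and}\quad\sum_u\lambda_uu_a=p_a+p_a(1-2p_a)\le2p_a.
\end{align*}
One term has $u=p$ and $\lambda_u=1$.
In every other term $u=\one_S$, where $S$ is a nonempty subset of one side on which $p$ is positive.
Define
\begin{align*}
  \beta_u(a)=\sum_{b:\,(a,b)\text{ bad}}u_b,\qquad\bar\beta_u=\frac1{\|u\|_1}\sum_au_a\beta_u(a).
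\end{align*}
Then \eqref{eq:bad} says that $\sum_u\lambda_uu_a\beta_u(a)\le Dp_a$.
In particular, $\beta_p(a)\le D$ whenever $p_a>0$, and so $\bar\beta_p\le D$.
Next let $u=\one_S$.
For $a,b\in S$ with $p_a\le p_b$ we have $K(a,b)\ge p_a/2$, so by \eqref{eq:bad} each $a\in S$ forms a bad pair with at most $2D$ such~$b$.
Thus $S$ contains at most $4D|S|$ ordered bad pairs.
In all cases, therefore, $\bar\beta_u\le4D$.

\smallskip\noindent\emph{Step 3: Averaging over $r$-sets.}
Call an $r$-tuple of alternatives \emph{clean} if no two of its positions hold a bad pair.
The entries of a clean tuple are distinct, and $w^+=g$ on their pairs.
Suppose that $w(a,b)<0$, and extend $(a,b)$ by $r-2$ independent samples from the distribution $u/\|u\|_1$.
By a union bound, the resulting tuple fails to be clean with probability at most
\begin{align*}
  q_u(a,b)\coloneqq\frac{r\beta_u(a)+r\beta_u(b)+r^2\bar\beta_u/2}{\|u\|_1}.
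\end{align*}
We use this formula to define $q_u$ on all pairs.
Now sample all $r$ entries independently from $u/\|u\|_1$, and take the expectation of \eqref{eq:slack} on the event that the tuple is clean.
All pairs of positions contribute equally, so
\begin{align*}
  \sum_{\{a,b\}}w^-(a,b)\,u_au_b\,\big(1-q_u(a,b)\big)\le(1-\varepsilon)\ip{g}{uu^\top}.
\end{align*}
Let $Z(a,b)=|C(a,b)|+\sum_u\lambda_uu_au_bq_u(a,b)$. Summing over $u$ with coefficients $\lambda_u$ gives
\begin{align}\label{eq:neg}
  \ip{w^-}{K-C}\le(1-\varepsilon)\ip gK+\ip{w^-}Z.
\end{align}
Moreover, $\sum_bu_bq_u(a,b)=r\beta_u(a)+(r+r^2/2)\bar\beta_u\le r\beta_u(a)+4r^2D$. Therefore
\begin{align}\label{eq:rows}
  \sum_bZ(a,b)\le(D+rD+8r^2D)\,p_a\le10r^2Dp_a=20r^4\delta Mp_a.
\end{align}

\smallskip\noindent\emph{Step 4: Bounding the error term.}
Let $\mu(a)=\sum_bg(a,b)p_b/M$ and $\bar\mu=\sum_ap_a\mu(a)/M$.
Then $M^2\bar\mu=2\ip g{pp^\top}\le2\ip gK$.
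Consider a pair with $w(a,b)<0$ and $Z(a,b)>0$.
By \eqref{eq:rows}, $p_a$ and $p_b$ are positive.
Since $r\ge4$, we get $q_p(a,b)\le(2r+r^2/2)D/M\le2r^4\delta\le1/2$.
Extend $(a,b)$ by $r-2$ independent samples from $p/M$.
With probability at least $1/2$ the tuple is clean, and then its $g$-weight is at least $w^-(a,b)$ by~\eqref{eq:slack}.
Its expected $g$-weight, summed over pairs of positions, is at most $r\mu(a)+r\mu(b)+r^2\bar\mu/2$.
Hence
\begin{align*}
  w^-(a,b)\le\varphi(a)+\varphi(b),\qquad\text{where }\varphi(a)=2r\mu(a)+r^2\bar\mu/2.
\end{align*}
Together with \eqref{eq:rows}, this yields
\begin{align*}
  \ip{w^-}Z\le\sum_a\varphi(a)\sum_bZ(a,b)\le20r^4\delta\,(2r+r^2/2)\,M^2\bar\mu\le40r^6\delta\ip gK=\frac\varepsilon2\ip gK.
\end{align*}
Substituting into \eqref{eq:neg} and comparing with \eqref{eq:pos} gives $\ip w{K-C}\ge0$.
\end{proof}

When \eqref{eq:weak} fails, we measure progress by the entropy
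\begin{align*}
  H(x)=-\sum_a\big(x_a\ln x_a+(1-x_a)\ln(1-x_a)\big),\qquad x\in[0,1]^\AAA.
\end{align*}

\begin{lemma}\label{lem:entropy}
Let $y\in[0,1]^\AAA$ be rational, and let $M=\sum_a\min\{y_a,1-y_a\}$.
\begin{itemize}
\item[(a)] If $M\ge1$, then $H(y)\le M\ln(em)$.
\item[(b)] If $y'\in[0,1]^\AAA$ and $\|y'-y\|_1>\delta M$, then $H(\frac{y+y'}2)\ge\min\{H(y),H(y')\}+\delta^2M/16$.
\item[(c)] One can compute in polynomial time an affine function $L_y$, with rational coefficients of $O(\log m)$ bits, such that $L_y\ge H$ on $[0,1]^\AAA$ and $L_y(y)\le H(y)+4$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The binary entropy of $\alpha$ is at most $\alpha\ln(e/\alpha)$. By concavity, $H(y)=H(p)\le M\ln(em/M)$.

(b) Let $d_a=|y'_a-y_a|$ and $d=\sum_ad_a$.
The second derivative of the binary entropy at $\alpha$ is $-1/(\alpha(1-\alpha))$, which is at most $-1/(p_a+d_a)$ strictly between $y_a$ and $y'_a$.
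By the Cauchy--Schwarz inequality,
\begin{align*}
  H\Big(\frac{y+y'}2\Big)-\frac{H(y)+H(y')}2\ge\sum_{a:\,d_a>0}\frac{d_a^2}{8(p_a+d_a)}\ge\frac{d^2}{8(M+d)}\ge\frac{\delta^2M}{16}.
\end{align*}

(c) Put $\tilde y_a=(my_a+1)/(m+2)$.
The affine function $-\sum_a(x_a\ln\tilde y_a+(1-x_a)\ln(1-\tilde y_a))$ is at least $H(x)$ by Gibbs' inequality.
At $x=y$ it is at most $H(y)+m\ln(1+2/m)\le H(y)+2$.
Replace each of $-\ln\tilde y_a$ and $-\ln(1-\tilde y_a)$ by an upper bound that is a multiple of $1/m$ and has error at most~$2/m$.
This adds at most~$2$ on the cube.
\end{proof}

Given a fractional solution and an alternative $a$ with $p_a>0$, define $y^a\in[0,1]^\AAA$ by
\begin{align*}
  y^a_b=\frac{z_{ab}}{y_a}\quad\text{if }y_a\le\frac12,\qquad y^a_b=\frac{y_b-z_{ab}}{1-y_a}\quad\text{if }y_a>\frac12.
\end{align*}
In both cases $|y^a_b-y_b|=|C(a,b)|/p_a$.
The \emph{lifts} of an affine inequality $J(x)\ge0$ are the linear inequalities obtained from
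\begin{align*}
  J(x)\ge0,\qquad x_aJ(x)\ge0,\qquad(1-x_a)J(x)\ge0\qquad(a\in\AAA)
\end{align*}
by replacing each monomial $x_ax_b$ with $z_{ab}$ and each monomial $x_b$ with $y_b$.
The lifts hold for every set $A$ with $J(\one_A)\ge0$.
A fractional solution that satisfies them has $J(y)\ge0$, and $J(y^a)\ge0$ whenever $p_a>0$.

We use the ellipsoid method in the following form.
Given a dimension and a bound~$B$, the method queries rational points.
If each query is answered with a violated linear inequality of encoding length at most~$B$, then the method stops within time polynomial in the dimension and~$B$, and the answers have no common solution.
This is the oracle-polynomial-time nonemptiness test for rational polyhedra~\cite[Section~6.4]{GLS}, applied to the polyhedron that the answers define.

Fix a target value $\Phi$, and call $A$ \emph{good} if $F(A)\ge\Phi$.
The procedure $\mathsf{Search}(L,h)$ receives an affine function $L$ with $L\ge H$ on the cube, and an integer $h\ge1$.
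It either finds a good set, in which case the whole computation stops, or reports that every good set has $L(\one_A)>h$.
It runs the ellipsoid method and makes this report when the method stops.
A query $(y,z)$ is handled by the first rule that applies.
\begin{enumerate}
\item If the query violates $0\le y\le1$, \eqref{eq:local}, $F(y,z)\ge\Phi$, or a lift of $L(x)\le h$, answer with a violated inequality among these.
\item If $M\le M_0$, test all sets within Hamming distance $M_0$ of $A_0=\{a:y_a>1/2\}$.
If none is good, answer with $\sum_{a\in A_0}(1-y_a)+\sum_{a\notin A_0}y_a\ge M_0+1$.
\item If \eqref{eq:weak} holds, output a good set among the at most $m+1$ sets from Lemma~\ref{lem:round}.
\item Otherwise, choose an $a$ that violates \eqref{eq:weak}.
Let $v\in\{y,y^a\}$ minimize $L_v(v)$, put $h'=\lceil L_v(v)\rceil+1$, and call $\mathsf{Search}(L_v,h')$.
If it finds no good set, answer with a violated lift of $L_v(x)\ge h'$.
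\end{enumerate}

\begin{theorem}\label{thm:quasi}
Fix $t\ge2$. Suppose that, summed over all voters, every set of $t$ alternatives contains at least as many ties as incomparable pairs.
Then a \DWO\ with the fewest disagreements can be computed deterministically in time $n\cdot m^{O_t(\log^2m)}$.
\end{theorem}

\begin{proof}
The values of $F$ are half-integers of absolute value $O(nm^2)$, so we use binary search on~$\Phi$.
For each target we call $\mathsf{Search}(L,m)$ with the constant function $L\equiv m$.

We first bound the recursion depth.
In Rule~4 we have $\|y^a-y\|_1>\delta M$.
Since Rule~1 did not apply, $L(y)\le h$ and $L(y^a)\le h$, and hence $H(\frac{y+y^a}2)\le L(\frac{y+y^a}2)\le h$.
Lemma~\ref{lem:entropy} and $M>M_0$ now give
\begin{align*}
  h'\le h-\delta^2M/16+6\le h-\delta^2M/32\qquad\text{and}\qquad h'\le M\ln(em)+6\le2M\ln(em).
\end{align*}
Thus $h\ge h'\big(1+\delta^2/(64\ln(em))\big)$.
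As $h'\ge1$ and initially $h=m$, the depth is $O_t(\log^2m)$.

Correctness follows by induction on~$h$.
Each answer is violated by its query: in Rule~2 the left-hand side equals~$M$, and in Rule~4 we have $L_v(v)<h'$.
Each answer is satisfied by all good sets with $L(\one_A)\le h$; for Rule~4 this is the induction hypothesis.
If the answers have no common solution, there is no such set, so the report is correct.
In particular, the initial call finds a good set whenever one exists.

By Lemma~\ref{lem:entropy}(c), all answers have encoding length polynomial in $m+\ln n$, regardless of the depth.
For fixed~$t$, each call therefore does a polynomial amount of work and makes polynomially many recursive calls, both in terms of $m+\ln n$.
After $c$ and $w$ have been computed, the total time is $(m+\ln n)^{k}$ for an integer $k=O_t(\log^2m)$.
The stated bound follows from $(\ln n)^k\le k!\,n$.
\end{proof}

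\section{Construction for NP-Hardness}

The reduction needs two members of~$\CC$ of any given size: one of negative total weight, and one that violates~\eqref{eq:four}.
We make no assumption on how $\CC$ is described, so we first show that such members can be produced efficiently.
Call a sequence of distinct alternatives $a_1,a_2,\dots$ \emph{homogeneous} in $R$ if the pair $([a_iRa_j],[a_jRa_i])$ is the same for all $i<j$.

\begin{lemma}\label{lem:template}
Let $\CC$ be hereditary, and let $R_0$ be a fixed relation on $m_0$ alternatives that occurs, up to renaming, as a restriction of arbitrarily large members of~$\CC$.
Then for every $m\ge m_0$, a member on $m$ alternatives with restriction $R_0$ can be constructed in time polynomial in~$m$.
\end{lemma}

\begin{proof}
By the pigeonhole principle and Ramsey's theorem, there are members consisting of $R_0$ and an arbitrarily long homogeneous sequence whose elements all relate to the alternatives of $R_0$ in the same way.
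Apart from its length, such a member is specified by one of finitely many descriptions.
Some description occurs with unbounded lengths, and by heredity it occurs with all lengths.
The algorithm has this description built in.
\end{proof}

Let $\tau(R)$ and $\iota(R)$ be the numbers of ties and of incomparable pairs in~$R$.
For $s\ge3$, consider the following two properties of a class. Both become weaker as $s$ grows.
\begin{itemize}
\item[$(B_s)$] No member has two disjoint $s$-sets such that all pairs between them are incomparable.
\item[$(T_s)$] Every incomplete member with at least $s$ alternatives has a tie.
\end{itemize}

\begin{lemma}\label{lem:structure}
Let $\CC$ be hereditary.
\begin{itemize}
\item[(a)] If no $s$ satisfies both $(B_s)$ and $(T_s)$, then for every $m\ge2$, a member $R$ on $m$ alternatives with $\iota(R)>\tau(R)$ can be constructed in time polynomial in~$m$.
\item[(b)] If some $s$ satisfies both, then every sufficiently large member $R$ has $\iota(R)\le\tau(R)/2$.
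\end{itemize}
In particular, $\CC$ is tie-dominated if and only if some $s$ satisfies both properties.
\end{lemma}

\begin{proof}
(a) One of the two properties fails for all~$s$.
If it is $(T_s)$, apply Lemma~\ref{lem:template} to the hereditary class of members without ties, with an incomparable pair as~$R_0$.
If it is $(B_s)$, Ramsey's theorem gives members that consist of two arbitrarily long homogeneous sequences, with all pairs between them incomparable.
Again one of finitely many descriptions occurs with all lengths.
With lengths $k=\lceil m/2\rceil$ and $k'=\lfloor m/2\rfloor$, we get
\begin{align*}
  \tau-\iota\le\binom k2+\binom{k'}2-kk'=\frac{(k-k')^2-m}2<0.
\end{align*}

(b) Suppose that there are members with $\iota>\tau/2$ whose sizes $m$ tend to infinity.
A graph on $m$ vertices without a $K_{s,s}$ subgraph has $O_s(m^{2-1/s})$ edges~\cite{KST}.
So $(B_s)$ gives $\iota=o(m^2)$, and hence $\tau=o(m^2)$.

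Let $\Delta$ be the largest number of alternatives that are incomparable to one alternative.
By $(T_s)$ and heredity, any $s-1$ of these $\Delta$ alternatives contain a tie.
Thus $\Delta<s-1$ or $\binom\Delta2\le\binom{s-1}2\tau$, and so $\Delta=o(m)$.

Let $d(a)$ be the number of alternatives tied with~$a$.
Extend an incomparable pair $\{a,b\}$ by a uniformly random set of $s-2$ other alternatives.
The result always contains a tie, so
\begin{align*}
  1\le\frac{s\,(d(a)+d(b))}{m-2}+s^2\tau\Big/\binom{m-2}2.
\end{align*}
For large $m$ this gives $d(a)+d(b)\ge m/(2s)$.
Summing over the incomparable pairs, we obtain $\iota m/(2s)\le\Delta\sum_ad(a)=2\Delta\tau\le4\Delta\iota$.
Since $\iota>0$, this contradicts $\Delta=o(m)$.
\end{proof}

Now let $\CC$ be hereditary and neither tie-dominated nor additive.
We reduce from unweighted \textsc{Max-Cut}, which is NP-hard~\cite{GJS}.
Given a graph $(U,\EE)$ with at least one edge, choose a prime $m$ with $2|U|<m<4|U|$, and let $\AAA=\mathbb Z_m$.
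Each vertex $u$ receives two alternatives $u,u'$ of its own, and $\sigma_u$ denotes the transposition that swaps them.

By Lemma~\ref{lem:structure}(a), we can construct $R\in\CC$ on $\AAA$ with $w_R(\AAA)\le-1$.
There are finitely many relations on four alternatives, so one that violates \eqref{eq:four} occurs in arbitrarily large members of~$\CC$.
By Lemma~\ref{lem:template}, we can construct $Q\in\CC$ on $\AAA$ with alternatives $a,a',b,b'$ for which the left-hand side of \eqref{eq:four} is nonzero.
After exchanging the names $a$ and $a'$ if necessary, it equals $-\lambda$ with $\lambda>0$.
For each edge $uv$, let $Q_{uv}$ be a renamed copy of $Q$ in which $a,a',b,b'$ become $u,u',v,v'$.

Let $\Pi$ be the group of the $m(m-1)$ affine permutations of $\mathbb Z_m$. We write $\pi T$ for the relation $T$ renamed by~$\pi$.
The profile consists of
\begin{itemize}
\item the relations $Q_{uv}$ and $\sigma_u\sigma_vQ_{uv}$, for each edge $uv$;
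\item the relations $\pi\sigma_uQ_{uv}$ and $\pi\sigma_vQ_{uv}$, for each edge $uv$ and each $\pi\in\Pi\setminus\{\mathrm{id}\}$;
\item $|\EE|m^2$ copies of $\pi R$, for each $\pi\in\Pi$.
\end{itemize}
All these relations belong to $\CC$, and the construction takes polynomial time.

\begin{theorem}\label{thm:class}
Let $\CC$ be a hereditary class of reflexive relations.
\begin{itemize}
\item[(i)] If $\CC$ is additive, then $\MP(\CC,\DWO)$ is polynomial-time solvable.
\item[(ii)] If $\CC$ is tie-dominated, then $\MP(\CC,\DWO)$ is solvable in time $n\cdot m^{O_\CC(\log^2m)}$. If $\CC$ is also claw-bounded, then it is polynomial-time solvable.
\item[(iii)] If $\CC$ is neither additive nor tie-dominated, then $\MP(\CC,\DWO)$ is NP-hard.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Instances with a bounded number of alternatives are solved by enumeration.
In all other instances, $w$ satisfies~\eqref{eq:four}.
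Hence $\omega(a)=(w(a,b)+w(a,b')-w(b,b'))/2$ does not depend on the choice of distinct $b,b'\ne a$, and $w(a,b)=\omega(a)+\omega(b)$.
For $|A|=k$ we get $F(A)=\sum_{a\in A}(c(a)+(k-1)\omega(a))$, which is maximized by sorting. We try all~$k$.

(ii) By heredity, every profile from $\CC$ satisfies \eqref{eq:nonneg} for a fixed~$t$, so Theorem~\ref{thm:quasi} applies.
Suppose that $\CC$ is also claw-bounded.
By Lemma~\ref{lem:structure}, we may choose one $s$ that witnesses claw-boundedness, $(B_s)$, and $(T_s)$.
Let $a,b$ be incomparable in some member, and let $S$ be any set without ties in that member.
Fewer than $s$ elements of $S$ are tied with~$a$, and fewer than $s$ are tied with~$b$.
The other elements of $S$, together with $a$ and $b$, induce an incomplete relation without ties, so there are fewer than $s$ of them.
Thus $|S|<3s$.
For a sufficiently large fixed~$t$, every $t$-set in an incomplete member therefore has $\tau\ge1$, and it has $\iota\le\tau/2$ by Lemma~\ref{lem:structure}(b).
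So Theorem~\ref{thm:poly} applies.

(iii) We compute the objective of the profile constructed above.
Let $x=\one_A$ and $\xi_u=x_u-x_{u'}$.
For any two ordered pairs of distinct alternatives, exactly one element of $\Pi$ maps the first to the second.
Hence every relation $T$ on $\AAA$ satisfies
\begin{align}\label{eq:orbit}
  \sum_{\pi\in\Pi}f_{\pi T}(x)=2w_T(\AAA)\,|A|\,(m-|A|).
\end{align}
Moreover, for $T=Q_{uv}$ we have
\begin{align}\label{eq:gadget}
  f_T(x)-f_{\sigma_uT}(x)-f_{\sigma_vT}(x)+f_{\sigma_u\sigma_vT}(x)=2\lambda\,\xi_u\xi_v.
\end{align}
Indeed, the alternating sum cancels every monomial that is fixed by $\sigma_u$ or by~$\sigma_v$.
It turns $x_ux_v$ and $x_{u'}x_{v'}$ into $\xi_u\xi_v$, and $x_ux_{v'}$ and $x_{u'}x_v$ into $-\xi_u\xi_v$.
The coefficients of these four monomials in $f_T$ are the corresponding values of~$-2w_T$.

By \eqref{eq:orbit}, the second group of voters supplies the two negative terms of \eqref{eq:gadget}, up to a multiple of $|A|(m-|A|)$.
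The number of disagreements with $O_A$ is therefore an efficiently computable constant plus
\begin{align*}
  2\lambda\sum_{uv\in\EE}\xi_u\xi_v-\beta\,|A|\,(m-|A|),\qquad\text{where }\beta=-4|\EE|\,w_Q(\AAA)-2|\EE|m^2w_R(\AAA).
\end{align*}
Here $\beta\ge0$, because $w_Q(\AAA)\le m^2/2$ and $w_R(\AAA)\le-1$.
The sum $\sum_{uv}\xi_u\xi_v$ is multilinear, so its minimum over $[-1,1]^U$ is attained in $\{-1,1\}^U$.
This minimum equals $|\EE|-2\kappa$, where $\kappa$ is the size of a maximum cut.
A vector $\xi\in\{-1,1\}^U$ puts exactly one of $u,u'$ into $A$ for each~$u$.
The remaining alternatives can then be placed so that $|A|=(m-1)/2$, which maximizes $|A|(m-|A|)$.
The minimum of the displayed expression is thus
\begin{align*}
  2\lambda(|\EE|-2\kappa)-\beta(m^2-1)/4.
\end{align*}
This value determines $\kappa$, and it is attained with both classes of $O_A$ nonempty.
\end{proof}

Part~(iii) applies, for example, to the class of linear orders in which at most one pair of consecutive alternatives has been made incomparable.
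Thus one incomparable pair per voter can make the problem NP-hard when there are no ties, and the polynomial bound of~\cite{Chen} does not extend to all reflexive relations under the distance $|R\triangle O|$ unless $\mathrm P=\mathrm{NP}$.

\end{document}
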